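# A Counting Proof of the Wang–Du Bounds for Bottleneck Steiner Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bottleneck Steiner tree problem asks for a tree through $n$ given points of the plane and at most $k$ further points whose longest edge is as short as possible. Wang and Du proved that it can be approximated with ratio 2 in $O((n+k)\log n)$ time in the rectilinear and Euclidean planes. They also proved that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm has ratio below 2 in the first plane or below $\sqrt2$ in the second. We give a shorter proof of this result. The ratio of their algorithm follows from counting Steiner points according to their distance from the terminals. The lower bounds follow from their reduction, verified directly. Neither argument decomposes or rebuilds a Steiner tree.

**Key Words.** Bottleneck Steiner tree, Minimum spanning tree, Approximation algorithm.

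## 1. Introduction

Let $P$ be a set of $n\ge2$ points of the plane, called *terminals*. A *Steiner tree* for $P$ is a tree whose vertices are placed in the plane and include the terminals. Its other vertices are *Steiner points*. An edge $e=xy$ has length $|e|=|xy|$, the rectilinear or Euclidean distance between its ends, and the greatest edge length is the *bottleneck* of the tree. Edges may cross. We also let vertices coincide, which is harmless, since one can merge them and take a spanning tree. We write $d(x,A)$ for the distance from a point $x$ to a finite set $A$.

In a wireless network the Steiner points are relays, and the bottleneck is the transmission range needed to keep the network connected. The *bottleneck Steiner tree problem* is to minimize this range, given $P$ and a budget of $k\ge1$ Steiner points. Wang and Du [12] proved the following.

(a) In the Euclidean plane, a ratio below $\sqrt2$ in polynomial time would imply $\mathrm{P}=\mathrm{NP}$.

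(b) In the rectilinear plane, so would a ratio below 2.

(c) In both planes, ratio 2 can be achieved in $O((n+k)\log n)$ time.

We prove all three statements, keeping the reduction and the algorithm of [12]. The main simplification is in (c). The original proof uses three inductions: one converts an optimal Steiner tree into a subdivided spanning tree, one passes to a minimum spanning tree, and one shows that greedy subdivision is optimal. Section 3 replaces them by a single count. For (a) and (b) the gain is smaller: Section 2 reads the vertex cover directly from the positions of the Steiner points. Related work is discussed in Section 4.

## 2. Hardness of Approximation

Put $\rho=2$ in the rectilinear plane and $\rho=\sqrt2$ in the Euclidean plane. A *connected vertex cover* of a graph is a set of vertices that meets every edge and induces a connected subgraph. We use two standard facts, which also underlie the proof in [12].

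- Given a planar graph $G=(V,E)$ of maximum degree at most 4 and a positive integer $k\le|V|$, it is NP-complete to decide whether $G$ has a connected vertex cover of size at most $k$ [5].
- Such a graph can be drawn in polynomial time on a square grid of polynomial size. The vertices become distinct grid points, and the edges become simple paths along grid lines that meet only at common ends [10], [11].

**THEOREM 1.** *In the rectilinear and Euclidean planes, it is NP-hard to distinguish instances with optimal bottleneck at most $1$ from instances with optimal bottleneck at least $\rho$. Hence, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time approximation has ratio less than $\rho$.*

PROOF. Let $G$ and $k$ be as above. After deleting isolated vertices and settling trivial instances, we may assume that $G$ is connected and has at least two edges.

For $C\subseteq V$, let $I(C)$ be the graph on $C\cup E$ that joins each $e\in E$ to its ends in $C$. Then $C$ is a connected vertex cover if and only if $I(C)$ is connected. Indeed, an uncovered edge is an isolated node of $I(C)$, and if all edges are covered, $I(C)$ arises from the induced subgraph $G[C]$ by subdividing edges and attaching leaves.

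Put $D=2(k+1)$ and draw $G$ on the grid $4D\,\mathbb Z^2$. Let $P_e$ consist of the points of $\mathbb Z^2$ on the drawing of $e$, other than its two ends. Our instance has terminal set $P=\bigcup_e P_e$ and budget $k$. It is built in polynomial time and has the following property.

> $(*)$ If $p\in P_e$, $q\in P_f$, $e\ne f$ and $|pq|<D$, then $|pq|\ge\rho$, and $e$ and $f$ have a common end $v$ with $|pv|<D$.

To see this, take a side of a grid cell that contains $p$ and lies on $e$, and one that contains $q$ and lies on $f$. Disjoint sides are at least $4D$ apart, so these two share a corner $v$, which must be a common end of $e$ and $f$. The vectors $p-v$ and $q-v$ are nonzero, integral and axis-parallel, and they are perpendicular or opposite. Thus $|pq|\ge\rho$ and $|pv|\le|pq|<D$.

Suppose first that $C$ is a connected vertex cover with $|C|\le k$. Join any two points of $P\cup C$ at distance 1. Each $P_e$ is then connected and is joined to the ends of $e$ in $C$. Since $I(C)$ is connected, so is this graph. Any spanning tree of it has at most $k$ Steiner points and bottleneck 1.

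Suppose next that a Steiner tree $T$ has at most $k$ Steiner points and bottleneck less than $\rho$. Put
$$C=\{v\in V:\ |sv|<2D\text{ for some Steiner point }s\text{ of }T\}.$$
The vertices of $G$ are at least $4D$ apart, so $|C|\le k$.

Consider a path of $T$ from $p\in P_e$ to $q\in P_f$, where $e\ne f$, with no terminal in its interior. It has at most $k+1$ edges, so its length is less than $D$, and $(*)$ supplies a common end $v$. As $|pq|\ge\rho$, the path is not a single edge. It therefore contains a Steiner point $s$, and
$$|sv|\le|sp|+|pv|<2D.$$
Hence $v\in C$, and $e$ and $f$ lie in the same component of $I(C)$.

Applying this to successive terminals along any path of $T$ shows that all of $E$ lies in one component of $I(C)$. Every node of $C$ has a neighbor in $E$, so $I(C)$ is connected. Thus $C$ is a connected vertex cover of size at most $k$. □

## 3. An Approximation with Ratio 2

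Fix a minimum spanning tree $M$ of $P$. The algorithm will cut the edges of $M$ into equal pieces. The idea of the analysis is that long edges of $M$ separate $P$ into clusters that are far apart, and every Steiner tree must spend Steiner points to leave each cluster.

**LEMMA 2.** *Suppose that $P$ has a Steiner tree $T$ with bottleneck $\lambda$ and at most $k$ Steiner points, where $k\ge1$. Then fewer than $k$ pairs $(e,j)$, with $e$ an edge of $M$ and $j$ a positive integer, satisfy $|e|/j>2\lambda$.*

PROOF. Scale so that $\lambda=1$. Let $m_j$ be the number of edges of $M$ longer than $2j$, so that the number of pairs is $\sum_j m_j$. Let *layer* $j$ be the set of points $x$ with
$$j-1<d(x,P)\le j.$$
The layers $j=1,2,\dots$ are disjoint and contain no terminal. It therefore suffices to find $m_j+1$ vertices of $T$ in layer $j$ whenever $m_j>0$.

Deleting from $M$ the $m_j$ edges longer than $2j$ splits $P$ into $m_j+1\ge2$ clusters. Terminals $p,q$ in different clusters satisfy $|pq|>2j$. Otherwise $pq$ could replace a deleted edge on the path of $M$ from $p$ to $q$, giving a shorter spanning tree.

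For each cluster $A$, walk in $T$ from a terminal in $A$ to a terminal outside $A$. The distance to $A$ starts at $0$, ends above $2j$, and changes by at most $1$ at each step. So some vertex $s_A$ of the walk satisfies
$$j-1<d(s_A,A)\le j.$$
By the triangle inequality, every terminal outside $A$ is at distance more than $2j-j=j$ from $s_A$. Thus $s_A$ lies in layer $j$, and $A$ is its unique nearest cluster. In particular, the $m_j+1$ vertices $s_A$ are distinct. □

Figure 1 shows the algorithm of Wang and Du. The counter $j_e$ is the current number of pieces of the edge $e$.

> 1. Find a minimum spanning tree $M$ of $P$, and set $j_e=1$ for each edge $e$ of $M$.
> 2. Do the following $k$ times: choose an edge $e$ maximizing $|e|/j_e$, and increase $j_e$ by one.
> 3. Cut each edge $e$ into $j_e$ equal pieces with $j_e-1$ Steiner points, and return the resulting tree.

**Fig. 1.** Greedy subdivision of a minimum spanning tree.

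**LEMMA 3.** *The returned tree has $k$ Steiner points, and its bottleneck $L$ is at most twice the optimum $\lambda$.*

PROOF. Each round of Step 2 adds one Steiner point. In each round, record the chosen pair $(e,j_e)$ before the increase. This gives $k$ distinct pairs $(e,j)$. Each satisfies $|e|/j\ge L$, because the maximum in Step 2 never increases and ends at $L$. By Lemma 2, at least one of them satisfies $|e|/j\le2\lambda$. □

Step 1 takes $O(n\log n)$ time in the Euclidean plane [9] and in the rectilinear plane [8]. With the $n-1$ edges kept in a heap, Step 2 takes $O(n+k\log n)$ time. Step 3 takes $O(n+k)$ time. We have proved statement (c).

**THEOREM 4.** *In the rectilinear and Euclidean planes, the bottleneck Steiner tree problem with $n$ terminals and at most $k$ Steiner points can be approximated with ratio $2$ in $O(n\log n+k\log n)$ time.*

## 4. Discussion

The shortest earlier argument for ratio 2 that we know is due to Abu-Affash [1]. It treats the variant in which Steiner points come from a given finite set; see [2] for that variant in general metrics. It splits an optimal tree into full components, roots each one, and repeatedly joins a deepest leaf to its nearest terminal, charging the new edge to Steiner points that are then deleted. The resulting spanning tree is compared with a minimum one under rounded weights. To obtain Theorem 4 this way, one must still analyze the greedy subdivision. Lemma 2 needs no intermediate tree or deletion process, and its conclusion is already a statement about the quotients that the algorithm selects. Its proof uses only the connectivity of $T$, one exchange in $M$, and the triangle inequality, so it holds in every metric space.

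The closest earlier statement to Lemma 2 that we know is the clustering bound of Braun, Fampa, Maculan and Pinto [4]. It says that in Euclidean space the optimum is at least half the length of the $k$th longest edge of $M$. This is Lemma 2 restricted to pairs with $j=1$, and that case should be credited to them. Alone it gives no constant ratio, because it cannot account for many Steiner points on one long edge. Using all the layers strengthens it to half the $k$th largest of the quotients $|e|/j$.

The ingredients of the count are classical. The clusters are those of single linkage [7]. The layers around them are a discrete form of the moats that give lower bounds for Steiner networks of minimum total length in the work of Agrawal, Klein and Ravi [3] and of Goemans and Williamson [6]. Our contribution is to use them to count Steiner points against the choices of the greedy algorithm.

Wang and Du also show, as a step in their proof, that the output is optimal among spanning trees of $P$ subdivided by $k$ Steiner points. We did not need this, but the same clusters give it. The $k$ recorded pairs, together with a final pair $(e,j_e)$ attaining $L$, are $k+1$ distinct pairs with $|e|\ge jL$. So $\sum_j\mu_j\ge k+1$, where $\mu_j$ counts the edges of $M$ of length at least $jL$. Deleting those $\mu_j$ edges leaves $\mu_j+1$ clusters at mutual distance at least $jL$. Hence every spanning tree of $P$ has at least $\mu_j$ edges of length at least $jL$. Each such edge needs a $j$th Steiner point if its pieces are to be shorter than $L$. Summing over $j$, a bottleneck below $L$ requires at least $k+1$ subdivision points.

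We do not improve any approximation ratio. By Theorems 1 and 4, the ratio 2 is best possible in polynomial time in the rectilinear plane unless $\mathrm{P}=\mathrm{NP}$. In the Euclidean plane, Wang and Li [13] obtain a ratio of about $1.866$ with a different algorithm.
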